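\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{cite,url,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\clip}[2]{\langle #1\rangle_{#2}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\Match}{\mathrm{Match}}
\newcommand{\mon}{\mathrm{mon}}

\title{A Cubic Threshold for the Linear Layer of\\ Exact Min-Max-Plus Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

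\begin{document}

\maketitle

\begin{abstract}
A Type II Min-Max-Plus Neural Network has one linear layer, followed by layers that use only minima, maxima and additions of constants. We determine, up to a polylogarithmic factor, how wide the linear layer must be in the worst case for an exact representation of polynomial size. Suppose that a function with $k$ distinct slopes is given by a ReLU network, or a general min-max-plus network, with rational weights and description length $s$. We show that it is expressed exactly, on all of $\R^d$, by a Type II network with at most $k^3+k^2$ linear units and description length polynomial in $k$ and $s$. In addition, we show that the exponent $3$ is optimal. The bottleneck assignment function has $k$ slopes and can be expressed with $k$ linear units. However, for fixed $0<\delta\le1$, every Type II network that expresses it exactly with at most $k^{3-\delta}$ linear units has size at least $2^{k^{\delta/18-o(1)}}$, whatever its depth and its real weights. Furthermore, we show that the upper bound fails for irrational weights and for bounded depth.
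\end{abstract}

\section{Introduction}

\subsection{Motivation}
Luo and Fan \cite{LF} introduced Min-Max-Plus Neural Networks (MMP-NNs), which are built from linear, min-plus and max-plus layers. Their Type II networks have just one linear layer, placed at the input, so that no multiplication takes place afterwards. Theorem~4.1 of \cite{LF} describes the functions that can be expressed exactly over a given linear layer, and shows that two tropical layers always suffice. Theorem~4.2 of \cite{LF} approximates Lipschitz functions of $d$ variables using $2d$ linear units. Neither result gives a polynomial bound on the tropical part of the network, so the cost of the small linear part is left open.

Can the multiplications of a deep network all be moved to the first layer, without changing the function and without an exponential increase in size? There is one evident obstruction: each slope of the function has to be a unit of the linear layer. We prove that for rational weights it is the only obstruction.

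The construction uses many linear units that are not slopes of the function. Such units are redundant as far as expressibility is concerned, and one might expect that they could be removed. We prove that they cannot. A function with $k$ slopes may need almost $k^3$ linear units before a polynomial size becomes possible.

\subsection{Related work}

\subsubsection{Investigations of exact representations}
Later work on the networks of \cite{LF} has mainly concerned training and approximation \cite{EF,FM}. In particular, Fotopoulos and Maragos \cite{FM} point out that min-plus and max-plus layers create no new gradients, which is the obstruction mentioned above.

The closest predecessor of our upper bound is the representation of a piecewise linear function as a maximum of minima of its affine components, due to Tarela and Mart\'inez \cite{TM} and Ovchinnikov \cite{Ov}. It gives a Type II network with one linear unit per slope. Chen \emph{et al.} \cite{CKM} derive such representations from ReLU networks, and size bounds for networks built from the pieces of a function are collected in \cite{BGH}. These representations can be exponentially larger than a given network for the function. A recent preprint \cite{VEF} turns efficient optimization algorithms into exact polynomial-size $(\max,+,-)$ circuits, for example for maximum weight matching. Those circuits add and subtract computed values, which the tropical part of a Type II network cannot do. We know of no earlier polynomial simulation of general networks by exact Type II networks.

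\subsubsection{Investigations on lower bounds for tropical and monotone circuits}
A circuit of min and max gates applied directly to the variables is the same thing as a monotone Boolean circuit; see Jukna \cite{Ju}. Hence the lower bounds for perfect matching of Razborov \cite{Ra} and of Cavalar \emph{et al.} \cite{CGRSS} apply to such circuits for bottleneck assignment. Hertrich and Stargalla \cite{HS} prove exponential lower bounds for $(\max,+)$ circuits with multiplication by positive scalars. Our linear layer may have arbitrary real coefficients of both signs. This changes the answer, since with enough units the monotone lower bound is no longer true. We use \cite{CGRSS} as a black box and locate the number of units at which it stops applying.

Several of our tools are borrowed. Replacing negations by rank information is the idea behind Berkowitz's theorem on slice functions \cite{Be}. Repeated folding was used by Telgarsky \cite{Te} for ReLU networks. Fearnley \emph{et al.} \cite{FIS} carried it out with minima, maxima and constant shifts, and used it to evaluate Boolean formulas in timed games. Trying several shifted grids is a standard device \cite{HM}. Our localization argument is a relative of the removal of biases in \cite[Proposition~2.3]{HBDS}.

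\subsection{Our contributions}
All our results concern exact representation of real-valued functions.
\begin{enumerate}[(i)]
\item We convert any MMP-NN with rational weights, description length $s$ and $k$ slopes into a Type II network with at most $k^3+k^2$ linear units and length polynomial in $k+s$ (Theorem~\ref{T:upper} and Corollary~\ref{C:compile}). The function may have exponentially many affine components, and the hidden neurons may have exponentially many slopes.
\item We characterize the functions with rational Type II networks of polynomial length. They are the continuous piecewise linear functions with polynomially many slopes, polynomial height and polynomial-size Boolean circuits (Corollary~\ref{C:char}).
\item We show that the number of linear units is optimal up to a polylogarithmic factor. For bottleneck assignment with $k$ variables, $k^3$ units allow polynomial size, while $k^3/(\log k)^{19}$ units do not. For fixed $0<\delta\le 1$, having at most $k^{3-\delta}$ units forces size $2^{k^{\delta/18-o(1)}}$ (Theorem~\ref{T:lower} and Corollary~\ref{C:threshold}).
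\item We show that (i) fails for irrational weights (Example~\ref{E:irrational}) and for bounded depth (Proposition~\ref{P:depth}). We also note that one additional linear unit at the output removes the barrier in (iii) (Remark~\ref{R:typeIII}).
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{S:elements} fixes the terminology. Section~\ref{S:blocks} presents two building blocks, called exclusion and selection. Section~\ref{S:upper} assembles them into the upper bound, and Section~\ref{S:lower} proves the lower bounds.

\section{Elements of Tropical Networks and Circuits}\label{S:elements}
We write $[P]\in\{0,1\}$ for the truth value of a statement $P$, and
$$\clip{u}{R}:=\max(-R,\min(u,R))$$
for the \emph{clipping} of $u$ to $[-R,R]$.

\subsection{Type II networks}
A \emph{min-plus layer} sends $(u_j)_j$ to $(\min_j(a_{ij}+u_j))_i$, where $a_{ij}\in\R\cup\{\infty\}$ and each row has a finite entry. A \emph{max-plus layer} is defined in the same way with $\max$ and $-\infty$. An \emph{MMP-NN} is a composition of linear, min-plus and max-plus layers. ReLU and maxout networks are special cases \cite[Section~3.3]{LF}.

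\begin{definition}
A \emph{Type II network} $\Phi:\R^d\to\R$ consists of a linear map $\lambda:\R^d\to\R^n$ followed by alternating min-plus and max-plus layers.
\begin{enumerate}[(i)]
\item Its \emph{linear units} are the $n$ coordinates of $\lambda$.
\item Its \emph{tropical weights} are the finite entries of the other layers, and its \emph{size} is their number.
\item Its \emph{depth} is the number of min-plus and max-plus layers.
\end{enumerate}
An MMP-NN is \emph{rational} if all its finite entries are rational. Its \emph{length} is then the number of bits used to write down all its matrices.
\end{definition}

An \emph{MMP circuit} is an acyclic circuit with gates $\min(u+a,v+b)$ and $\max(u+a,v+b)$, where $u,v$ are inputs or earlier gates and $a,b$ are real weights. An MMP circuit with $s\ge1$ gates whose inputs are $n$ linear forms gives a Type II network with these $n$ linear units, depth $O(s)$ and width at most $n+s$. Indeed, we spend one pair of layers on each gate and pass all earlier values along with weight $0$. So it is enough to construct circuits.

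\subsection{Piecewise linear functions}
Let $f:\R^d\to\R$ be continuous and piecewise linear (CPWL), with finitely many pieces.

\begin{definition}
A \emph{component} of $f$ is an affine function that agrees with $f$ on a nonempty open set.
\begin{enumerate}[(i)]
\item The \emph{slopes} of $f$ are the distinct linear parts $\ell_1,\dots,\ell_k$ of its components.
\item For an integer $h\ge0$, we say that $f$ has \emph{height at most $h$} if, for some positive integer $D\le2^h$, all coefficients of all components of $Df$ are integers of absolute value at most $2^h$. This includes the constant terms.
\item $T_f(L)$ is the least size of a Boolean circuit that computes $[f(\vx)>t]$ when $t$ and the coordinates of $\vx$ are given as quotients of $L$-bit integers.
\end{enumerate}
\end{definition}

By \cite[Theorem~4.1]{Ov}, every CPWL function on $\R^d$ is a maximum of minima of its components. That is,
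\begin{equation}\label{Eq:Ov}
f=\max_{j}\ \min_{(i,c)\in S_j}(\ell_i+c)
\end{equation}
for finitely many sets $S_j$ of pairs $(i,c)$ such that $\ell_i+c$ is a component.

\begin{remark}\label{R:slopes}
At each point, the value of a Type II network is a linear unit plus the sum of the tropical weights along a path. Hence each of its components has this form. Together with \eqref{Eq:Ov}, this shows that the least number of linear units in a Type II network for $f$ is exactly the number of slopes of $f$, if the size is not restricted.
\end{remark}

\subsection{Lattice circuits}
A \emph{lattice circuit} is an MMP circuit whose weights are all $0$. Its inputs may take the values $\pm\infty$. On inputs in $\{0,1\}$ it is a monotone Boolean circuit. We use the following standard facts.

\begin{enumerate}[(F1)]
\item Adding the same number to all inputs of an MMP circuit adds that number to its output.
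\item A lattice circuit commutes with every nondecreasing map applied to all of its inputs. Examples are $u\mapsto[u>t]$, $u\mapsto[u\ge t]$ and $u\mapsto\clip{u}{R}$.
\item A lattice circuit with $O(m^2)$ gates sorts $m$ numbers.
\item For every Boolean circuit $C$ with $|C|$ gates there is a lattice circuit $\widehat C$ with $O(|C|)$ gates such that $\widehat C(\chi,\mathbf 1-\chi)=C(\chi)$ for all Boolean vectors $\chi$. It is obtained by pushing the negations to the inputs.
\end{enumerate}

The two inputs of $\widehat C$ that belong to one bit are called its \emph{rails}. For $A>0$, we say that a number \emph{signals} the bit $1$ \emph{at level $A$} if it is at least $A$, and signals $0$ if it is at most $-A$. By (F2), if the rails signal $\chi$ and $\mathbf 1-\chi$ at level $A$, then the output of $\widehat C$ signals $C(\chi)$ at level $A$.

\section{Building Blocks: Exclusion and Selection}\label{S:blocks}
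Throughout this section, $g_1,\dots,g_m$ are real numbers with $m\ge2$, and $y$ is one of them. We write $g_{(1)}\ge\dots\ge g_{(m)}$ for the sorted list. Fix $\kappa\ge2m$ and let
$$g_{abc}:=g_a+\kappa(g_b-g_c)\qquad(1\le a,b,c\le m).$$

\begin{definition}
A Boolean circuit $C$ \emph{decides $y$ from $g_1,\dots,g_m$} if
$$C([g_1>t],\dots,[g_m>t])=[y>t]\qquad\text{for every real }t\notin\{g_1,\dots,g_m\}.$$
We allow $C$ to have further inputs, called \emph{advice}, which are held at fixed bits. In $\widehat C$, the rails of an advice bit are held at $(\infty,-\infty)$ for $1$ and at $(-\infty,\infty)$ for $0$.
\end{definition}

The circuit $C$ may contain negations. Our aim is to recover $y$ from the numbers $g_{abc}$ using minima and maxima only.

\subsection{Exclusion}
The first block tries to certify that $g_b<y$. It reports success by returning a value larger than a reference value $g_a$.

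\begin{algorithm}\label{A:exclusion}
\textbf{(Exclusion)}
\begin{description}
\item[Input:] The numbers $g_{abc}$, and a circuit $C$ that decides $y$ from $g_1,\dots,g_m$.
\item[Computation:] For all $a,b$ and $r=1,\dots,m-1$, let $P^{ar}_b$ be the $(r+1)$-th smallest entry of $(g_{abc})_c$, and let $Q^{ar}_b$ be the $r$-th largest entry of $(g_{acb})_c$. Thus
$$P^{ar}_b=g_a+\kappa(g_b-g_{(r+1)}),\qquad Q^{ar}_b=g_a+\kappa(g_{(r)}-g_b).$$
With $P^{ar}=(P^{ar}_i)_i$ and $Q^{ar}=(Q^{ar}_i)_i$, compute
$$E_{ab}=\max_{1\le r<m}\ \min\bigl(Q^{ar}_b,\ \widehat C(P^{ar},Q^{ar})\bigr).$$
\item[Output:] The matrix $(E_{ab})$.
\end{description}
\end{algorithm}

\begin{proposition}\label{P:exclusion}
Algorithm~\ref{A:exclusion} is a lattice circuit with $O(m^4+m^2|C|)$ gates, and its output satisfies the following.
\begin{enumerate}[(a)]
\item If $g_b\ge y$, then $E_{ab}\le g_a$.
\item If $g_b\le g_a<y$, then $E_{ab}\ge g_a+2(y-g_a)$.
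\end{enumerate}
\end{proposition}

\begin{proof}
The algorithm sorts $2m^2$ lists of length $m$, uses fewer than $m^2$ copies of $\widehat C$, and has $O(m^3)$ further gates. This gives the bound on its size.

Let $\chi^r_i=[g_i\ge g_{(r)}]$. Taking $t$ slightly below $g_{(r)}$ in the definition of $C$, we get
\begin{equation}\label{Eq:chi}
C(\chi^r)=[y\ge g_{(r)}].
\end{equation}

For (a), suppose that $E_{ab}>g_a$, and let $r$ attain the maximum. For each $i$,
$$[P^{ar}_i>g_a]=[g_i>g_{(r+1)}]\le\chi^r_i,\qquad [Q^{ar}_i>g_a]=[g_i<g_{(r)}]=1-\chi^r_i.$$
Since $\widehat C(P^{ar},Q^{ar})>g_a$, (F2) and the monotonicity of $\widehat C$ give $\widehat C(\chi^r,\mathbf 1-\chi^r)=1$. So $y\ge g_{(r)}$ by \eqref{Eq:chi}. Moreover, $Q^{ar}_b>g_a$ means that $g_{(r)}>g_b$. Hence $g_b<y$.

For (b), the interval $[g_a,y]$ is a union of fewer than $m$ gaps of the sorted list. So there is an $r$ with
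$$g_a\le g_{(r+1)}<g_{(r)}\le y,\qquad g_{(r)}-g_{(r+1)}\ge(y-g_a)/m.$$
Put $t=g_a+2(y-g_a)$. If $\chi^r_i=1$, then $P^{ar}_i\ge t$ because $\kappa\ge2m$. If $\chi^r_i=0$, then $g_i\le g_{(r+1)}$ and so $Q^{ar}_i\ge t$. We have $C(\chi^r)=1$ by \eqref{Eq:chi}, so (F2) and monotonicity give $\widehat C(P^{ar},Q^{ar})\ge t$. Finally $\chi^r_b=0$, since $g_b\le g_a$. Thus $Q^{ar}_b\ge t$ as well, and $E_{ab}\ge t$.
\end{proof}

\subsection{Selection}
A reference value $g_a$ is useful only if it does not exceed $y$, and a circuit cannot simply branch on this condition. The second block therefore moves from one reference value to all those that have not been excluded, and takes the minimum of the results. We include a tolerance $M$, which is needed in Section~\ref{S:upper}.

\begin{algorithm}\label{A:selection}
\textbf{(Selection)}
\begin{description}
\item[Input:] A constant $M\ge0$, the matrix $(E_{ab})$ of Algorithm~\ref{A:exclusion}, and numbers $H_1,\dots,H_m$.
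\item[Computation:] Let $G^0_a=H_a$, and for $j=0,\dots,m-1$ let
$$G^{j+1}_a=\max\Bigl(H_a,\ \min_{b}\max\bigl(E_{ab}-M,\ G^j_b\bigr)\Bigr).$$
\item[Output:] The number $\min_aG^m_a$.
\end{description}
\end{algorithm}

\begin{proposition}\label{P:selection}
Let $\phi$ be a real number with $|\phi-y|\le M$, and suppose that $H_a=g_a+\clip{\phi-g_a}{3M}$ for all $a$. Then the output of Algorithm~\ref{A:selection} is $\phi$.
\end{proposition}

\begin{proof}
Fix an index $b^*$ with $g_{b^*}=y$. Then $H_{b^*}=\phi$, and Proposition~\ref{P:exclusion}(a) gives $E_{b^*b^*}-M\le y-M\le\phi$. Taking $b=b^*$ in the minimum, we see by induction that $G^j_{b^*}\le\phi$ for all $j$. So the output is at most $\phi$.

For the other inequality, let $\rho(a)$ be the number of indices $b$ with $g_b>g_a$. We claim that $G^j_a\ge\phi$ whenever $\rho(a)<j$. This is vacuous for $j=0$. Assume it for $j$, and let $\rho(a)<j+1$. If $H_a\ge\phi$, then $G^{j+1}_a\ge\phi$. Otherwise $\phi-g_a>3M$, and hence $y-g_a>2M$. Consider any index $b$.
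\begin{enumerate}[(i)]
\item If $g_b>g_a$, then $\rho(b)<\rho(a)\le j$, so $G^j_b\ge\phi$.
\item If $g_b\le g_a$, then Proposition~\ref{P:exclusion}(b) gives $E_{ab}-M\ge y+(y-g_a)-M>y+M\ge\phi$.
\end{enumerate}
Thus every term of the minimum is at least $\phi$, which proves the claim. Since $\rho(a)<m$ for all $a$, the output is at least $\phi$.
\end{proof}

When $M=0$, we have $\phi=y$ and $H_a=g_a=g_{aaa}$. Composing the two algorithms gives the following.

\begin{corollary}\label{C:core}
If $C$ decides $y$ from $g_1,\dots,g_m$, then $y$ is the output of a lattice circuit $\Gamma$ with $O(m^4+m^2|C|)$ gates whose inputs are the numbers $g_{abc}$ and the rails of the advice. The circuit $\Gamma$ depends only on $m$ and $C$, and not on $y$, the $g_i$ or the values of the advice bits.
\end{corollary}

\begin{example}\label{E:BA}
The \emph{bottleneck assignment function} of an $N\times N$ matrix $\vx$ is
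$$\BA_N(\vx)=\max_{\pi}\ \min_{1\le i\le N}x_{i\pi(i)},$$
where $\pi$ ranges over all permutations. Its slopes are the $k=N^2$ coordinates. Let $\Match_N$ be the Boolean function that tests whether a subgraph of $K_{N,N}$ has a perfect matching. It has circuits of polynomial size, and $[\BA_N(\vx)>t]=\Match_N(([x_e>t])_e)$. By Corollary~\ref{C:core}, $\BA_N$ is expressed on $\R^{N\times N}$ by a rational Type II network of polynomial length with the linear units
$$x_a+2k(x_b-x_c),$$
of which there are at most $k^3$. None of the units with $b\ne c$ is a slope of $\BA_N$.
\end{example}

\section{Exact Representation by Type II Networks}\label{S:upper}

\begin{theorem}\label{T:upper}
There is a polynomial $p$ with the following property. Let $f:\R^d\to\R$ be a CPWL function with $k$ slopes and height at most $h$, and let $L=p(d+k+h)$. Then $f$ is expressed exactly on $\R^d$ by a rational Type II network with at most $k^3+k^2$ linear units and length at most $p(L+T_f(L))$.
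\end{theorem}

We cannot apply Corollary~\ref{C:core} to the list of all components, because one slope may occur with exponentially many constant terms. Instead we first compute $f$ in a window around each slope, where a short list of candidates can be generated inside the network. We then combine the windows by selection.

If $k=1$, then $f$ is affine and there is nothing to prove, so let $k\ge2$. Dividing all entries of a Type II network by $D$ divides its output by $D$. Hence we may assume that all coefficients of the components are integers of absolute value at most $M:=2^h$.

Let $L$ be a sufficiently large fixed polynomial in $d+k+h$. We call a circuit \emph{small} if its weights are integers, and both their bit lengths and the number of gates are bounded by a fixed polynomial in $L+T_f(L)$. An algorithm that runs in time polynomial in $d+k+h$, knows $\ell_1,\dots,\ell_k$, and may ask whether $f(\vx)>t$ at rational arguments gives a small Boolean circuit. We also use that one can decide in polynomial time whether a rational system of strict linear inequalities is solvable, and find a rational solution if it is \cite{Sch}.

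\subsection{Computing the function in a window}

\begin{proposition}\label{P:window}
Let $\kappa=30k+4$. There is an integer $\Lambda=O(k^2M)$ such that, for each $a$, the function
$$H_a=\ell_a+\clip{f-\ell_a}{3M}$$
is computed on $\R^d$ by a small MMP circuit whose inputs are among the linear forms
\begin{equation}\label{Eq:units}
\ell_i+\kappa(\ell_j-\ell_l),\qquad \ell_i\pm\Lambda(\ell_j-\ell_i)\qquad(1\le i,j,l\le k).
\end{equation}
\end{proposition}

\begin{proof}
Set
$$R=3M,\qquad B=14M(2\kappa+1),\qquad A=R+2B,\qquad \Lambda=(2k+2)(A+2R).$$
Fix $a$, and let $u_i=\ell_i-\ell_a$ and $\psi=\clip{f-\ell_a}{R}$. By (F1), it suffices to compute $\psi$ from the inputs $u_i+\kappa(u_j-u_l)$ and $\pm\Lambda u_i$. One of these inputs is $u_a=0$, so constants and clippings are available.

\medskip\noindent\textbf{Step 1: cells.}
Let $\mu=h+2$, so that $2^\mu=4M$. In Steps 1--3 we fix a shift $\theta\in\{0,\frac1{k+1},\dots,\frac k{k+1}\}$. Define
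$$w_{i0}=u_i+\theta,\qquad w_{i,j+1}=|w_{ij}|-2^{\mu-j-1}\qquad(0\le j<\mu).$$
For an array $z$ of signs $z_{ij}\in\{\pm1\}$ with $1\le i\le k$ and $0\le j<\mu$, let $U_z$ be the set on which $z_{ij}w_{ij}>0$ for all $i,j$. Replacing $|w_{ij}|$ by $z_{ij}w_{ij}$ in the recursion describes $U_z$ by $k\mu$ strict linear inequalities. In particular, $U_z$ is convex. Put
$$\zeta_i=\sum_{j=0}^{\mu-1}z_{i0}\cdots z_{ij}\,2^{\mu-j-1}.$$
Unwinding the recursion gives $w_{i0}=\zeta_i\pm w_{i\mu}$ on $U_z$. If $|w_{i0}|\le2^\mu$, then $|w_{ij}|\le2^{\mu-j}$ for all $j$, so $|w_{i0}-\zeta_i|\le1$. If $|w_{i0}|>2^\mu$, then $w_{ij}>2^{\mu-j}$ for all $j\ge1$, so $\zeta_i=z_{i0}(2^\mu-1)$. In both cases $|\clip{w_{i0}}{4M}-\zeta_i|\le1$. Therefore
\begin{equation}\label{Eq:cell}
|\clip{u_i}{4M}-\zeta_i|\le2\qquad\text{on }U_z.
\end{equation}

\medskip\noindent\textbf{Step 2: a short list of candidates on each cell.}
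The constants in \eqref{Eq:Ov} satisfy $|c|\le M$. By (F2),
$$\psi=\max_j\ \min_{(i,c)\in S_j}\clip{\clip{u_i}{4M}+c}{R}.$$
So \eqref{Eq:cell} shows that any two values of $\psi$ on $U_z$ differ by at most $4$.

Given $z$ with $U_z\neq\emptyset$, find a rational point $\vx_z\in U_z$ by linear programming, and find $\zeta_0=\lceil\psi(\vx_z)\rceil$ by binary search. This is possible because $[\psi(\vx)>t]$ is $1$ for $t<-R$, is $0$ for $t\ge R$, and is $[f(\vx)>t+\ell_a(\vx)]$ otherwise. Then $|\psi-\zeta_0|\le5$ on $U_z$. For empty cells put $\zeta_0=0$.

At a point of $U_z$, either $\psi=\pm R$, or $\psi=u_i+c$ for some $i$ and some integer $c$ with $|c|\le M$. In the latter case $|u_i|\le4M$, so \eqref{Eq:cell} gives $|c-(\zeta_0-\zeta_i)|\le7$. Thus at every point of $U_z$ the value of $\psi$ is the value of one of the $m=15k+2$ affine functions
$$u_a\pm R,\qquad u_i+\zeta_0-\zeta_i+e\qquad(1\le i\le k,\ e\in\Z,\ |e|\le7).$$
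Call them $g_1,\dots,g_m$. Their linear parts do not depend on $z$. Their constant terms are integers of absolute value at most $14M$, and a small Boolean circuit computes them from $z$.

We now define a small Boolean circuit $C$ with input $\chi\in\{0,1\}^m$ and advice $z$, reading the sign $+1$ as the bit $1$. It looks for a point $(\vx',t')$ in the convex set
$$\Pi=\{(\vx,t):\ \vx\in U_z,\ \ g_\nu(\vx)>t\text{ if }\chi_\nu=1,\ \ g_\nu(\vx)<t\text{ if }\chi_\nu=0\}$$
and returns $[\psi(\vx')>t']$, or $0$ if $\Pi$ is empty. The continuous function $\psi(\vx)-t$ has no zero on $\Pi$, because at each point it equals some $g_\nu(\vx)-t$. So its sign is constant on $\Pi$. It follows that, for every $\vx\in U_z$, the circuit $C$ with advice $z$ decides $\psi(\vx)$ from $g_1(\vx),\dots,g_m(\vx)$.

Since $\kappa=2m$, Corollary~\ref{C:core} gives one small lattice circuit $\Gamma$, independent of $z$, that computes $\psi$ on every $U_z$ from two kinds of inputs:
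\begin{enumerate}[(i)]
\item the rails $\pm\infty$ of the advice $z$;
\item functions $v+c(z)$, where $v$ is a fixed form $u_i+\kappa(u_j-u_l)$, and $c(z)\in[-B,B]$ is an integer computed from $z$ by a small Boolean circuit.
\end{enumerate}

\medskip\noindent\textbf{Step 3: generating the inputs of $\Gamma$.}
An MMP circuit computes all the functions $\pm\Lambda w_{ij}$ from $\pm\Lambda u_i$, using $|w|=\max(w,-w)$ and $-|w|=\min(w,-w)$. Its weights are integers, as $k+1$ divides $\Lambda$. It also computes
$$\omega_\theta=\min_{i,\ j<\mu}\Lambda|w_{ij}|.$$
Consider a point $\vx$ with $\omega_\theta(\vx)\ge A$. It lies in a unique cell $U_z$, and the numbers $\pm\Lambda w_{ij}(\vx)$ signal the bits of $z$ and their complements at level $A$. We use them in place of the inputs (i).

For an input of kind (ii), write $c(z)+B\in[0,2B]$ in binary. By (F4), small lattice circuits produce numbers $\sigma_0,\sigma_1,\dots$ that signal its binary digits at level $A$. Start with $V=\clip{v}{R+B}-B$, and for each digit position $r$ perform the update
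$$V\leftarrow\max\bigl(V,\ \min(V+2^r,\sigma_r)\bigr).$$
The starting value plus any partial sum of the binary expansion lies in $[-A,A]$. So, by induction, the update adds $2^r$ if the digit is $1$ and changes nothing if it is $0$. The final value is $\clip{v}{R+B}+c(z)$. We use it in place of $v+c(z)$.

Each substitute has the same clipping to $[-R,R]$ as the input it replaces, because $A\ge R$ and $|c(z)|\le B$. Let $Y_\theta$ be the output of $\Gamma$ on the substitutes. It is computed on all of $\R^d$ by a small MMP circuit, and (F2) gives
\begin{equation}\label{Eq:good}
\clip{Y_\theta(\vx)}{R}=\psi(\vx)\qquad\text{whenever }\omega_\theta(\vx)\ge A.
\end{equation}

\medskip\noindent\textbf{Step 4: combining the shifts.}
We claim that on all of $\R^d$,
$$\psi=\max_\theta\ \min\bigl(\omega_\theta-A-R,\ \clip{Y_\theta}{R}\bigr).$$
Fix $\vx$. If $\omega_\theta<A$, the term for $\theta$ is less than $-R\le\psi$. Otherwise it is at most $\psi$ by \eqref{Eq:good}. For each $i$, at most one shift puts $u_i+\theta$ at distance less than $1/(2k+2)$ from $\Z$. There are $k+1$ shifts, so some $\theta$ does this for no $i$. Since $w_{ij}\equiv\pm(u_i+\theta)$ modulo $1$, this shift has $\omega_\theta\ge\Lambda/(2k+2)=A+2R$. Its term equals $\psi$ by \eqref{Eq:good}. This proves the claim and the proposition.
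\end{proof}

\subsection{Combining the windows}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Deleting the constants in \eqref{Eq:Ov} gives the function
$$y=\max_j\ \min_{(i,c)\in S_j}\ell_i.$$
We have $|f-y|\le M$, and $y(\vx)$ is always one of $\ell_1(\vx),\dots,\ell_k(\vx)$.

Define a small Boolean circuit $C'$ as follows. Given $\chi\in\{0,1\}^k$, it looks for $(\vx',t')$ such that $\ell_i(\vx')>t'+M$ if $\chi_i=1$ and $\ell_i(\vx')<t'-M$ if $\chi_i=0$. It returns $[f(\vx')>t']$, or $0$ if there is no solution.

Suppose that $\chi_i=[\ell_i(\vx)>t]$, where $t$ differs from all the $\ell_i(\vx)$. Then a large multiple of $(\vx,t)$ is a solution. Every solution satisfies $[\ell_i(\vx')+c>t']=\chi_i$ for $|c|\le M$. By (F2),
$$C'(\chi)=\max_j\ \min_{(i,c)\in S_j}\chi_i=[y(\vx)>t].$$
So $C'$ decides $y(\vx)$ from $\ell_1(\vx),\dots,\ell_k(\vx)$ for every $\vx$, without advice.

Run Algorithm~\ref{A:exclusion} with $m=k$, $g_i=\ell_i(\vx)$, $\kappa=30k+4$ and the circuit $C'$. Then run Algorithm~\ref{A:selection} with the functions $H_a$ of Proposition~\ref{P:window}. By Proposition~\ref{P:selection}, the output is $f(\vx)$ for every $\vx\in\R^d$. The resulting MMP circuit is small, and its inputs are the forms \eqref{Eq:units}. The number of distinct such forms is at most
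$$k+k^2(k-1)+2k(k-1)\le k^3+k^2.\qedhere$$
\end{proof}

\begin{corollary}\label{C:compile}
Let $f:\R^d\to\R$ be expressed by a rational MMP-NN of length $s$, for example by a rational ReLU network. If $f$ has $k$ slopes, then it is expressed exactly by a rational Type II network with at most $k^3+k^2$ linear units and length polynomial in $k+s$.
\end{corollary}

\begin{proof}
Fixing one active term in each minimum and maximum turns every neuron into an affine function. Each of its coefficients is a sum of at most $2^s$ products of entries, where the factors of a product come from different layers. Let $D\le2^s$ be the product of all the denominators in the network. Then $D$ times any such product is an integer of absolute value at most $2^s$. So $f$ and all the neurons have height at most $2s$. In particular, the network can be evaluated exactly in polynomial time, and $T_f(L)$ is polynomial in $s+L$. As $d\le s$, Theorem~\ref{T:upper} gives the result.
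\end{proof}

\begin{corollary}\label{C:char}
For a sequence of CPWL functions $f_d:\R^d\to\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item The $f_d$ are expressed by rational Type II networks of length $d^{O(1)}$.
\item The $f_d$ have $d^{O(1)}$ slopes and are expressed by rational MMP-NNs of length $d^{O(1)}$.
\item The $f_d$ have $d^{O(1)}$ slopes and height $d^{O(1)}$, and $T_{f_d}(L)\le(d+L)^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Remark~\ref{R:slopes} shows that (a) implies (b). The preceding proof shows that (b) implies (c). Theorem~\ref{T:upper} shows that (c) implies (a).
\end{proof}

\subsection{Irrational weights}
For real weights, the number of slopes is no longer the only obstruction.

\begin{example}\label{E:irrational}
Let $\gamma_0,\dots,\gamma_{\mu-1}\in(0,1)$ be algebraically independent, and let $\eta=\frac12\prod_j\gamma_j$. For $x\in\R$, put $w_0=x$, $v_0=\frac12$ and
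$$w_{j+1}=|w_j|-2^{\mu-j-1},\qquad v_{j+1}=\min\bigl(v_j,\ \gamma_jv_j+\max(0,w_j/\eta)\bigr)\qquad(0\le j<\mu).$$
Let $\omega=\min_{j<\mu}|w_j|$ and $f=\min(\omega,v_\mu)$. Then $f$ has a ReLU network with $O(\mu)$ neurons.

We always have $\eta\le v_j\le\frac12$. Where $\omega\le\eta$, this gives $f=\omega$. Where $\omega>\eta$, the function $v_\mu=\frac12\prod_{j<\mu:\,w_j<0}\gamma_j$ is locally constant. Hence the only slopes of $f$ are $0$ and $\pm x$.

For any signs $z_0,\dots,z_{\mu-1}$, the recursion $w_\mu=0$, $w_j=z_j(w_{j+1}+2^{\mu-j-1})$ defines a point at which $1\le z_jw_j\le2^{\mu-j}-1$ for all $j<\mu$. Near this point $f=v_\mu$. So $f$ has $2^\mu$ constant components that are linearly independent over $\Q$. By Remark~\ref{R:slopes}, each of them is a sum of tropical weights in any Type II network for $f$. Every such network therefore has size at least $2^\mu$.
\end{example}

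\section{Lower Bounds for Type II Networks}\label{S:lower}
In this section all entries of a network may be arbitrary real numbers.

\subsection{Localization}
The next proposition discards every linear unit that disagrees with the output along a chosen subspace.

\begin{proposition}\label{P:local}
Let $\Phi$ be a Type II network, $W\subseteq\R^d$ a linear subspace, and $\tau$ a linear form on $W$. Suppose that $\Phi=\tau$ on a nonempty relatively open set $\Omega\subseteq W$. Then there are a point $\vx^0\in\Omega$ and a network $\Phi'$, obtained from $\Phi$ by deleting neurons and connections and setting the remaining tropical weights to $0$, such that:
\begin{enumerate}[(a)]
\item $\Phi(\vx^0+\xi)=\Phi(\vx^0)+\Phi'(\xi)$ for all sufficiently small $\xi\in\R^d$;
\item every linear unit of $\Phi'$ restricts to $\tau$ on $W$.
\end{enumerate}
\end{proposition}

\begin{proof}
The neurons are finitely many CPWL functions. So we can choose $\vx^0\in\Omega$ such that all of them are affine on a neighborhood of $\vx^0$ in $W$. Call a connection from $u$ to $v$ with tropical weight $c$ \emph{tight} if $v(\vx^0)=u(\vx^0)+c$. Let $\Phi'$ consist of the neurons and linear units from which the output is reached along tight connections, together with the tight connections between them.

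For (a), by continuity, a connection that is not tight attains no minimum or maximum near $\vx^0$. Hence, near $\vx^0$, the increment $v-v(\vx^0)$ is the minimum or maximum of the increments $u-u(\vx^0)$ over the tight connections into $v$. Induction over the layers gives (a).

For (b), consider a tight connection. The function $v-u-c$ is either everywhere nonnegative or everywhere nonpositive. It vanishes at $\vx^0$ and is affine near $\vx^0$ in $W$. So it vanishes near $\vx^0$ in $W$. Following a tight path to the output, we see that each linear unit of $\Phi'$ differs from $\tau$ by a constant near $\vx^0$ in $W$. Both are linear, so they agree on $W$.
\end{proof}

\subsection{The number of linear units}
Let $\mon(q)$ be the least number of binary AND and OR gates in a monotone circuit for $\Match_q$. We use the bound
\begin{equation}\label{Eq:mon}
\mon(q)\ge2^{q^{1/3-o(1)}}
\end{equation}
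of Cavalar \emph{et al.} \cite[Theorem~1]{CGRSS}. Any improvement of it carries over through the following theorem.

\begin{theorem}\label{T:lower}
Let $q\ge2$ and $N\ge2q^2+q$. If a Type II network with fewer than $(N/q)^6$ linear units agrees with $\BA_N$ on $(0,1)^{N\times N}$, then its size is at least $\mon(q)/2$.
\end{theorem}

\begin{proof}
We hide a $q\times q$ assignment problem in a random set of entries, chosen so that localization leaves only units with at most two variables. We then show that such units cannot act as negations.

\medskip\noindent\textbf{Step 1: the embedding.}
Replace every edge of $K_{q,q}$ by a path with five edges. The resulting bipartite graph has $2q^2+q$ vertices on each side. Add isolated edges to obtain a graph $G$ with $N$ vertices on each side. Let $J$ be the set of the $q^2$ middle edges of the paths. They are pairwise disjoint, and we identify them with the edges of $K_{q,q}$.

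On each path, a perfect matching of $G$ uses either the second and fourth edges or the first, third and fifth edges. So intersecting with $J$ is a bijection from the perfect matchings of $G$ to those of $K_{q,q}$.

Place $G$ in $K_{N,N}$ by independent uniformly random permutations of the rows and the columns. Fix three distinct entries of the matrix. If two of them share a row or a column, they cannot all belong to $J$. Otherwise they do so with probability
$$\prod_{j=0}^2\frac{q^2-j}{(N-j)^2}\le\Bigl(\frac qN\Bigr)^6,$$
where we used $1-j/q^2\le1-2j/N\le(1-j/N)^2$. For each linear unit with at least three nonzero coefficients, choose three entries in its support. By the union bound, there is a placement in which $J$ contains none of the chosen triples. Fix such a placement. Then every linear unit supported in $J$ has at most two nonzero coefficients.

\medskip\noindent\textbf{Step 2: localization.}
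Let $W$ be the space of matrices whose entries in $J$ are all equal, and let $\tau$ be their common value. Let $\Omega$ consist of the $\vx\in W\cap(0,1)^{N\times N}$ with
$$x_e>\tau(\vx)\quad\text{for }e\in G\setminus J,\qquad x_e<\tau(\vx)\quad\text{for }e\notin G.$$
For $\vx\in\Omega$ and sufficiently small $\xi$ supported in $J$, an optimal matching for $\vx+\xi$ lies in $G$, and its least entry lies in $J$. Hence
$$\BA_N(\vx+\xi)=\tau(\vx)+\BA_q(\xi).$$
In particular, the network equals $\tau$ on $\Omega$. Let $\Phi'$ be given by Proposition~\ref{P:local}. By part (a) and positive homogeneity, $\Phi'(\xi)=\BA_q(\xi)$ for all $\xi$ supported in $J$. By part (b), each linear unit of $\Phi'$ is supported in $J$ and its coefficients sum to $1$. By Step 1, it has the form
$$\alpha\xi_e+(1-\alpha)\xi_{e'}\qquad\text{with }e,e'\in J\text{ and }\alpha\ge\tfrac12.$$

\medskip\noindent\textbf{Step 3: a monotone circuit.}
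For $\chi\in\{0,1\}^J$, put $\xi_e=2\chi_e-1$ for $e\in J$. If $\alpha>\frac12$, then $\alpha>|1-\alpha|$, so the unit is positive exactly when $\chi_e=1$. If $\alpha=\frac12$, it is positive exactly when $\chi_e=\chi_{e'}=1$. Also $[\BA_q(\xi)>0]=\Match_q(\chi)$.

By (F2), we obtain a monotone circuit for $\Match_q$ from $\Phi'$ by replacing each linear unit by a variable or an AND of two variables. Let $s$ be the size of the network. The tropical neurons contribute at most $s$ binary gates. The linear units contribute at most $s$ more, since each has an outgoing connection. Thus $\mon(q)\le2s$.
\end{proof}

\begin{corollary}\label{C:threshold}
Let $k=N^2$, and consider Type II networks that agree with $\BA_N$ on $(0,1)^{N\times N}$, as $N\to\infty$.
\begin{enumerate}[(a)]
\item There is such a network with $k$ linear units.
\item For fixed $0<\delta\le1$, those with at most $k^{3-\delta}$ linear units have size at least $2^{k^{\delta/18-o(1)}}$.
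\item Those with at most $k^3/(\log k)^{19}$ linear units have size $k^{\omega(1)}$.
\item There is such a network with at most $k^3$ linear units and size $k^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is the definition of $\BA_N$, and (d) is Example~\ref{E:BA}. For the other two parts we apply Theorem~\ref{T:lower} and \eqref{Eq:mon}, noting that $(N/q)^6=k^3/q^6$. For (b), take $q=\lceil k^{\delta/6}\rceil-1$. Then $q<N^{1/3}$, so the condition $N\ge2q^2+q$ holds for large $N$. For (c), take $q=\lceil(\log k)^{3.1}\rceil$. For large $k$ we have $q^6<(\log k)^{19}$ and $\mon(q)\ge2^{(\log k)^{1.01}}$.
\end{proof}

Since $\BA_N$ has a rational MMP-NN of polynomial length, part (c) shows that the bound $k^3+k^2$ in Theorem~\ref{T:upper} and Corollary~\ref{C:compile} is optimal up to a polylogarithmic factor.

\begin{remark}
The proof uses exact equality on an open set and gives no lower bound for approximation. It counts the rows of the linear layer, and does not count scalar products that an implementation could share between rows. We do not know whether $o(k^3)$ linear units always allow polynomial size.
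\end{remark}

\subsection{Bounded depth and Type III networks}
Theorem~4.1 of \cite{LF} reduces every Type II network to depth two. Localization shows that a reduction to any bounded depth can have exponential cost, even if the linear layer may be redesigned. The median of $d$ numbers has $d$ slopes and, by (F3), a rational Type II network of polynomial length.

\begin{proposition}\label{P:depth}
For each $K$ there is a $c>0$ such that, for all large odd $d$, every Type II network of depth at most $K$ that agrees with the median on $(0,1)^d$ has size at least $2^{d^c}$. The number of linear units is not restricted.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{P:local} to the line $W$ of constant vectors. We obtain a network $\Phi'$ with zero tropical weights and nonzero linear units. By positive homogeneity, it computes the median on all of $\R^d$. For $\chi\in\{0,1\}^d$, put $\xi_i=(2\chi_i-1)\Theta^i$. If $\Theta$ is large enough, the sign of each linear unit at $\xi$ is the sign of its last nonzero term. So its positivity is a literal $\chi_i$ or $1-\chi_i$. By (F2), $\Phi'$ becomes an AND/OR circuit of depth at most $K$ over literals that computes the majority of $\chi$. By H\aa stad \cite{Ha}, such circuits have size at least $2^{d^c}$ for some $c=c(K)>0$ and all large $d$.
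\end{proof}

\begin{remark}\label{R:typeIII}
A Type III network is a Type II network with several outputs, followed by a second linear layer. Luo and Fan \cite[Section~4.3]{LF} expect these networks to have a high fitting capability. Combining Corollary~\ref{C:threshold} with Berkowitz's construction \cite{Be} separates them from Type II networks.

Let $C$ be a polynomial-size circuit for $\Match_N$, and let $x_{(1)}\ge\dots\ge x_{(k)}$ be the sorted entries of $\vx$. For $1\le r<k$, let $\bar x^r_e$ be the $r$-th largest of the entries other than $x_e$. On Boolean inputs with exactly $r$ ones, $\bar x^r_e=1-x_e$. So the identity
$$\max\bigl(x_{(r+1)},\min(x_{(r)},\BA_N(\vx))\bigr)=\max\bigl(x_{(r+1)},\min(x_{(r)},\widehat C(\vx,\bar{\vx}^r))\bigr)$$
holds on all Boolean inputs, and by (F2) on all real inputs. Call this function $y_r$. Then
$$\BA_N(\vx)=x_{(k)}+\sum_{r=1}^{k-1}\bigl(y_r-x_{(r+1)}\bigr).$$
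Thus $\BA_N$ has a Type III network of polynomial size whose first layer is the identity and whose last layer is a single unit. It has $k+1$ linear units in all, whereas a Type II network of polynomial size needs $k^{3-o(1)}$.
\end{remark}

\end{document}
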